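\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\y{\mathbf y}\def\X{\mathbf X}\def\x{\mathbf x}\def\m{\mathbf m}
\def\e{\mathbf e}\def\V{\mathbf V}\def\h{\mathbf h}\def\q{\mathbf q}
\def\bu{\mathbf u}\def\bo{\mathbf b}\def\bb{\boldsymbol\beta}
\def\PP{\mathbb P}\def\sfN{\mathsf N}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Sharp Selection Consistency of an EM Algorithm\\ for Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the EM algorithm of Wang, Liang and Ji for variable selection in linear regression. Their consistency theorem requires $p=O(n^\alpha)$ with $\alpha<1$, and signals polynomially stronger than the noise level. We show that the same updates, suitably tuned, reach the minimax threshold for exact selection, including its constant. For every design of full column rank, they do so from all starting values simultaneously, in logarithmically many iterations. For $p\gg n$ we show that the original prior can make every model a fixed point, and that a different choice of hyper-parameters removes this obstacle. With a standard Gaussian design and $s$ relevant variables, the algorithm started from the empty model then finds the true model in $O(\log p)$ iterations, from as few as $(2+\eps)s\log p$ observations and without knowing $s$ or $\sigma$. When $s\log p=o(n)$, it needs only signals of size $(1+\eps)\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$, which no method can improve.
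\end{abstract}

\section{Introduction}

Suppose that we observe
\[
\y=\X\bb^*+\e,\qquad \e\sim\sfN(\mathbf 0,\sigma^2I_n),
\]
where $\X$ has columns $\x_1,\dots,\x_p$. The task is to recover $S=\{j:\beta_j^*\ne0\}$. We write $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta^*_j|$.

A standard Bayesian solution gives each coefficient a mixture of a narrow and a wide normal prior \citep{GM93}. The posterior can concentrate on $S$ even when $p$ is nearly exponential in $n$ \citep{NH14}, but it does not follow that a given algorithm will find $S$. \citet{RG14} search for a posterior mode by EM, with the inclusion indicators as missing data. \citet{WLJ16} take the coefficients as missing data instead, so that EM moves directly from model to model.

The main theorem of \citet{WLJ16} concerns the output of this iteration.\footnote{The abstract of the journal version \citep{WOJL22} announces the same guarantee. Our comparisons are with the arXiv statement, the only one we have checked in full.} Let $\mu=\lambda_{\min}(\X^T\X)$, let $\sigma$ be fixed, and suppose that
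\begin{equation}\label{old:ass}
\mu^{-1}=O(n^{-\eta_1}),\qquad \|\bb^*\|=O(n^{\eta_2}),\qquad \beta_{\min}^2\gtrsim n^{\eta_3-1},
\end{equation}
with $0<\eta_2<\eta_1\le1$ and $0\le\eta_3<1$. For $p=O(n^\alpha)$, a fixed slab variance $v_1$ and a spike variance $v_0$ of order $n^{-r_0}$, they obtain selection consistency when
\begin{equation}\label{old:win}
1-\eta_3<r_0<\min\Big\{\eta_1-\alpha,\ \tfrac23(\eta_1-\eta_2)\Big\}.
\end{equation}
Even if $\X^T\X=nI$, this requires $\beta_{\min}$ to exceed $\max\{\sqrt{p/n},n^{-1/3}\}$ by a power of $n$. The case $p>n$ is excluded.

In this paper we keep their E step and M step and prove consistency down to the threshold
\begin{equation}\label{sharp}
\sigma\sqrt\omega\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big).
\end{equation}
Theorem~\ref{thm:low} does this for every design of rank $p$ and every starting value, with $\omega=\max_j[(\X^T\X)^{-1}]_{jj}$. It contains the theorem above. The proof shows that the iteration contracts towards $S$, so that it is unnecessary to bound the shrinkage bias under all models at once. Theorem~\ref{thm:high} allows $p$ to grow exponentially in $n$. It attains \eqref{sharp} with $\omega=1/n$ for standard Gaussian designs when $s\log p=o(n)$, and it also covers fixed designs with weakly correlated columns.

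Algorithmic guarantees for other Bayesian procedures include the mixing bounds of \citet{YWJ16} and the consistency of a variational algorithm in \citet{HWL16}. \citet{D26} proves global convergence of a marginal likelihood optimizer, assuming that there are no suboptimal interior stationary points. These results do not apply to the iteration studied here.

The thresholds themselves are familiar from frequentist work. For orthogonal designs, \eqref{sharp} appears in \citet{BNST18}. For Gaussian designs, \citet{NT20} and \citet{RTZ22} give optimal or nearly optimal two-stage selectors. The sample size $2s\log p$ is known for the Lasso \citep{W09} and for orthogonal matching pursuit \citep{FR12}. Our contribution is that this EM algorithm reaches these benchmarks. Its behavior for $p\le n$ resembles hard thresholding pursuit \citep{F11}. For $p\gg n$ it resembles stagewise matching pursuit \citep{DTDS12} with the residual-normalized threshold used by \citet{J13}. From that literature we borrow the comparison with a run restricted to $S$ \citep{TG07}. Here the restricted run still depends on the irrelevant columns, because the spike is continuous, and we use rotation invariance in place of independence.

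Section 2 recalls the algorithm, Section 3 states the results, and Section 4 discusses their limits. The longer proofs are in the appendices.

\section{The EM Algorithm}

\subsection{Prior Specification}

We identify a model with the set $A\subseteq\{1,\dots,p\}$ of included variables. Put $d_j(A)=v_1$ for $j\in A$ and $d_j(A)=v_0$ otherwise, where $v_1>v_0>0$. The prior includes each variable independently with probability $\theta$, and takes
\[
\beta_j\mid A,\sigma^2\sim\sfN(0,\sigma^2d_j(A)),\qquad
\theta\sim\mathsf{Beta}(a_0,b_0),\qquad \sigma^2\sim\mathsf{IG}(\nu/2,\nu\lambda/2).
\]
From now on $\sigma$ denotes the true noise level. Throughout the paper we assume that
\begin{equation}\label{prior}
a_0-1\asymp p,\qquad b_0-1\asymp p,\qquad L:=\log(v_1/v_0)\to\infty.
\end{equation}
This is the regime of the theorem of \citet{WLJ16}, which in addition sets $\nu=\infty$ and $\lambda=1$.

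\subsection{The Algorithm}

Let $D_A=\mathrm{diag}(d_j(A))$, $\V_A=(\X^T\X+D_A^{-1})^{-1}$ and $\m(A)=\V_A\X^T\y$. The state at time $t$ is $(A_t,\sigma_t^2,\theta_t)$.

\subsubsection*{E Step}
Compute $\m=\m(A_t)$ and $\V=\V_{A_t}$. The conditional second moment of $\beta_j$ is $m_j^2+\sigma_t^2V_{jj}$.

\subsubsection*{M Step}
Set
\begin{align}
A_{t+1}&=\{j:m_j^2+\sigma_t^2V_{jj}>r_t\},\qquad
r_t=\frac{\sigma_t^2}{1/v_0-1/v_1}\Big(L-2\log\frac{\theta_t}{1-\theta_t}\Big),\label{up:A}\\
\sigma_{t+1}^2&=\frac{\|\y-\X\m\|^2+\sigma_t^2\tr(\X\V\X^T)+\sum_j(m_j^2+\sigma_t^2V_{jj})/d_j(A_{t+1})+\nu\lambda}{n+p+\nu},\label{up:sig}\\
\theta_{t+1}&=\frac{|A_{t+1}|+a_0-1}{p+a_0+b_0-2}.\nonumber
\end{align}
For $\nu=\infty$, \eqref{up:sig} reads $\sigma_{t+1}^2=\lambda$. By \eqref{prior}, $\theta_{t+1}$ is bounded away from $0$ and $1$. Hence
\begin{equation}\label{rt}
r_t=(1+o(1))\,\sigma_t^2v_0L
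\end{equation}
uniformly in the data and in $t\ge1$, and also for $t=0$ if $\theta_0=1/2$.

\subsubsection*{Stopping Rule}
The rule recommended by \citet{WLJ16} ends the run once three consecutive models agree.

\section{Asymptotic Consistency}

All quantities may depend on $n$, except a fixed $\eps\in(0,1]$ and those called constants. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

\subsection{Designs of Full Column Rank}

Let $\X$ be any deterministic matrix of rank $p$, so that $\omega\le1/\mu$. Take $\nu=\infty$ and put $r=\lambda v_0L$. We use the conditions
\begin{align*}
(B1)\quad& v_0\mu\ge32/\eps,\qquad \|\bb^*\|/(v_1\mu)=o(\sqrt r);\\
(B2)\quad& \sqrt r\ge(1+\eps)\sigma\sqrt{2\omega\log p},\qquad r/(\sigma^2\omega)\to\infty;\\
(B3)\quad& \beta_{\min}\ge(1+\eps)\sqrt r+\sigma\sqrt{2\omega\log s}.
\end{align*}
Condition (B1) asks that neither prior component be too narrow. Condition (B2) places the threshold above the noise; its second part is automatic if $p\to\infty$. Condition (B3) places the signals above the threshold. There is no restriction on sparsity or on the condition number of $\X$.

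\begin{thm}\label{thm:low}
Under (B1)--(B3), with probability tending to one, the following holds simultaneously for all starting values $(A_0,\sigma_0^2,\theta_0)$:
\[
A_t=S\quad\text{for every } t>1+\log_2\big(\sqrt p+\|\bb^*\|/\sqrt r\big),
\]
and the stopping rule returns $S$.
\end{thm}

The proof is in Appendix A. An EM step never decreases the marginal posterior density of $(A,\theta)$. Starting a run at a global maximizer therefore shows that, on the same event, $S$ is a global MAP model.

\begin{cor}\label{cor:low}
The conclusion of Theorem~\ref{thm:low} holds in each of the following settings.
\begin{enumerate}
\item[(a)] Condition \eqref{old:ass} holds, $p\le n$ is arbitrary, $\sigma$ and $v_1$ are fixed, $\lambda=1$, $v_0\asymp n^{-r_0}$, and
\[
1-\eta_3<r_0<\min\{\eta_1,\ 2(\eta_1-\eta_2)\}.
\]
With $v_1=n$ instead, $1-\eta_3<r_0<\eta_1$ suffices.
\item[(b)] We have $p\to\infty$, $v_0=32/(\eps\mu)$, $v_1$ grows sufficiently fast, $\lambda=2(1+\eps)^2\sigma^2\omega\log p/(v_0L)$, and
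\[
\beta_{\min}\ge(1+\eps)^2\sigma\sqrt\omega\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $r\asymp n^{-r_0}\log n$. Thus $v_0\mu\to\infty$, $\omega\log(2p)=o(r)$ and $r=o(\beta_{\min}^2)$. Also $\|\bb^*\|/(v_1\mu)=O(n^{\eta_2-\eta_1}/v_1)=o(\sqrt r)$. In (b), $r=2(1+\eps)^2\sigma^2\omega\log p$ satisfies (B2) and (B3). It does not depend on $v_1$, so large $v_1$ gives (B1).
\end{proof}

Part (a) strictly enlarges \eqref{old:win} under the original tuning, and $\alpha$ no longer appears.

\subsection{More Variables than Observations}

We call $\X$ \emph{standard Gaussian} if its entries are iid $\sfN(0,1)$ and independent of $\e$. The next result shows that an extension to large $p$ must restrict the starting value and must change the prior.

\begin{prop}\label{prop:stuck}
Let $\X$ be standard Gaussian, $\log p=o(n)$ and $\theta_0=1/2$. Each statement below holds with probability tending to one.
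\begin{enumerate}
\item[(a)] If $p\ge(1+\eps)n$, a run started from the full model never leaves it, whatever $\nu$, $\lambda$ and $\sigma_0^2>0$ are.
\item[(b)] If $\nu=\infty$, $\lambda=\sigma_0^2=1$ and $nL+n^2(\sigma^2+\|\bb^*\|^2)=o(p)$, then $A_t=A_0$ for all $t$ and all $2^p$ choices of $A_0$.
\end{enumerate}
\end{prop}

The proof is in Appendix B. We therefore take $\nu$ finite, so that the variance update is used, and start from
\begin{equation}\label{start}
A_0=\emptyset,\qquad \theta_0=1/2,\qquad \sigma_0^2=\|\y\|^2/(n+\nu).
\end{equation}
Let $P_S$ be the projection onto the column space of $\X_S$, and define
\[
c=1+pv_0,\qquad R=\|\bb^*\|/\sigma,\qquad \tau^2=\frac{cL}{v_0(n+\nu)}.
\]
We assume $n=O(p)$ and the following conditions.
\begin{itemize}
\item[(C1)] For a constant $K$ we have $p^{-K}\le v_0<v_1\le p^K$, and
\[
p=O(\nu),\qquad nv_0L=o(c),\qquad c(1+R^2)=o(\sqrt n\,v_1),\qquad c\nu\lambda=o(n\sigma^2).
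\]
\item[(C2)] $\X_S$ is deterministic, and the eigenvalues of $\X_S^T\X_S/n$ lie in $[\phi,\Phi]$, with $\phi$ bounded away from zero and $\Phi$ constant. One of two cases holds.
\begin{itemize}
\item[(G)] The columns $\x_j$, $j\notin S$, are iid $\sfN(\mathbf0,I_n)$ and independent of $\e$. Put $\Xi=0$.
\item[(F)] $\X$ is deterministic, $\max_j\|\x_j\|^2\le n$ and $v_0\le1/(n^2p)$. Put $\Xi=\max_{j\notin S}\|P_S\x_j\|^2$.
\end{itemize}
\item[(C3)] $\tau^2\ge(1+\eps)(2\log p+\Xi)$ and $n\phi\ge(1+\eps)s\tau^2$.
\item[(C4)] $\displaystyle\beta_{\min}\ge\frac{\sigma}{\sqrt\phi}\left(\frac{(1+\eps)\tau}{\sqrt{n\phi-s\tau^2}}+\sqrt{\frac{2\log s}{n}}\right)$.
\end{itemize}
Condition (C1) concerns the tuning, and an explicit choice is given below. Condition (C2) allows the relevant variables to be correlated with one another. In case (F) the irrelevant ones may be arbitrarily correlated among themselves, and $\Xi$ measures their correlation with the relevant ones. In (C3), $\tau$ acts as a critical value for residual correlations and is set through $\nu$. Condition (C4) has the order $\sigma\sqrt{\log p/n}$ whenever $\tau^2=O(\log p)$.

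\begin{thm}\label{thm:high}
Under (C1)--(C4) there is a constant $C$ such that, with probability tending to one, the run started from \eqref{start} satisfies
\[
A_0\subseteq A_1\subseteq\cdots\subseteq S,\qquad A_t=S\quad\text{for every }t\ge C\log p.
\]
If also $pc(1+R^2)=o(\nu)$, then on this event the stopping rule returns $S$.
\end{thm}

The proof is in Appendix C.

\begin{cor}\label{cor:high}
Let $\X$ be standard Gaussian and $n=O(p)$. Suppose that $R\le p^\kappa$ and $\sigma\ge p^{-\kappa}$ for a constant $\kappa\ge1$. There are hyper-parameters depending only on $(n,p,\kappa,\eps)$ for which the run started from \eqref{start} stops after $O(\log p)$ iterations and returns $S$, with probability tending to one, whenever
\[
n\ge(2+\eps)s\log p,\qquad
\beta_{\min}\ge(1+\eps)\sigma\left(\sqrt{\frac{2\log p}{n-2s\log p}}+\sqrt{\frac{2\log s}{n}}\right).
\]
\end{cor}

\begin{proof}
For a small constant $\eps'>0$, take $a_0=b_0=p$ and
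\[
v_0=p^{-2\kappa-4},\qquad v_1=p^{2\kappa},\qquad
\nu=\frac{cL}{2(1+\eps')v_0\log p}-n,\qquad \lambda=\frac{p^{-2\kappa}}{\nu}.
\]
Then $c\to1$, $\nu\asymp p^{2\kappa+4}$ and $\tau^2=2(1+\eps')\log p$. This gives (C1) and $pc(1+R^2)=o(\nu)$. Now condition on $\X_S$. Since $s=o(n)$, case (G) holds with probability tending to one, with $\Phi=2$ and some $\phi\to1$. Finally $n-2s\log p\ge\eps n/3$, so
\[
n\phi-s\tau^2\ge(1-3\eps'/\eps-o(1))(n-2s\log p).
\]
For $\eps'$ small enough, (C3) and (C4) follow with $\eps'$ in place of $\eps$.
\end{proof}

\subsection{Optimality}

The constant in Corollary~\ref{cor:low}(b) cannot be lowered over the class of designs with a given $\omega$. Nor can the constant in Corollary~\ref{cor:high} when $s\log p=o(n)$. This follows from a standard swapping argument \citep[compare][]{FRG09,BNST18}, which we include for completeness.

\begin{prop}
Let $p\to\infty$ and $s\le p/2$. Suppose that either $\X^T\X=I/\omega$, or $\X$ is standard Gaussian with $\log p=o(n)$ and $\omega=1/n$. Draw $S$ uniformly among the sets of size $s$, and put $\beta_j^*=a>0$ on $S$. If $a$ is at most $1-\eps$ times \eqref{sharp}, then $\PP(\hat S=S)\to0$ for every estimator $\hat S$.
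\end{prop}

\begin{proof}
The Bayes rule minimizes $\|\y-a\sum_{j\in A}\x_j\|^2$ over $|A|=s$. Let $i$ minimize $\x_i^T\e$ over $S$, and let $j$ maximize $\x_j^T\e$ over $S^c$. These inner products are iid centered normal variables, conditionally on $\e$ in the Gaussian case. Hence
\[
(\x_j-\x_i)^T\e=(1+o_P(1))\,\sigma\omega^{-1/2}\big(\sqrt{2\log p}+\sqrt{2\log s}\big).
\]
Also $\|\x_i-\x_j\|^2=(2+o_P(1))/\omega$; in the Gaussian case this follows from a chi-square bound over all pairs. Replacing $i$ by $j$ changes the criterion by $a^2\|\x_i-\x_j\|^2-2a(\x_j-\x_i)^T\e$, which is negative with probability tending to one.
\end{proof}

\section{Further Discussion}

The algorithm works in two different ways. Under (B1), variables enter and leave at almost the same threshold, and early errors are corrected. Under (C1), the posterior variance of an included coefficient is enough to keep it in the model. The algorithm then only adds variables, and the variance update prevents errors by tying the threshold to the current residual.

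This explains the limits of Theorem~\ref{thm:high}. A false inclusion is permanent, so the theorem restricts the correlation between relevant and irrelevant variables. It does not cover all designs with well-behaved sparse eigenvalues. It also describes the output of the algorithm without claiming that this output is the global posterior mode. The bootstrap ensemble of \citet{WLJ16} works on small subsets of variables, where deletion is possible again. Whether it can dispense with the correlation condition remains open.

\appendix
\section*{Appendix A: Proof of Theorem \ref{thm:low}}

Put $\eta=\eps/8$, $\bo=\m(S)$ and $\h_t=\m(A_t)-\bo$. We establish three facts, of which only the first involves probability.

\begin{itemize}
\item[(R1)] \emph{With probability tending to one,}
\begin{equation}\label{sep}
\max_{j\notin S}|b_j|\le(1-2\eta)\sqrt r,\qquad
\min_{j\in S}|b_j|\ge(1+2\eta)\sqrt r,\qquad
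\|\bo\|\le2\|\bb^*\|+\sqrt{pr}.
\end{equation}
Write $\bo=\bb^*-\V_S\bb^*/v_1+\boldsymbol\zeta$, with $\boldsymbol\zeta=\V_S\X^T\e$. The middle term has norm $o(\sqrt r)$ by (B1). The vector $\boldsymbol\zeta$ is centered normal, with covariance
\[
\sigma^2\V_S\X^T\X\V_S\preceq\sigma^2\V_S\preceq\sigma^2(\X^T\X)^{-1}.
\]
Let $x^2=r/(\sigma^2\omega)$. By (B2), $x\to\infty$ and
\begin{align*}
\PP\Big(\max_j|\zeta_j|>(1-\eps/3)\sqrt r\Big)
&\le2\exp\Big\{-\frac{x^2}2\big[(1-\eps/3)^2-(1+\eps)^{-2}\big]\Big\}\to0,\\
\PP\Big(\max_{j\in S}|\zeta_j|>\sigma\sqrt{2\omega\log s}+\frac\eps2\sqrt r\Big)
&\le2e^{-\eps^2x^2/8}\to0.
\end{align*}
With (B3), these bounds give the first two claims. They also give $|b_j-\beta_j^*|\le\beta_{\min}$ on $S$, and hence the third.

\item[(R2)] \emph{For every model $A$, $\|\m(A)-\bo\|\le(\eta/4)\|\bo_{A\triangle S}\|$.}

Since $\V_A^{-1}\m(A)=\X^T\y=\V_S^{-1}\bo$, we have
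\[
\m(A)-\bo=\V_A(D_S^{-1}-D_A^{-1})\bo.
\]
The diagonal factor vanishes outside $A\triangle S$ and has norm at most $1/v_0$. Moreover $\|\V_A\|\le1/\mu$, and $1/(v_0\mu)\le\eta/4$.

\item[(R3)] \emph{On the event \eqref{sep}, for large $n$, all $t\ge1$ and all $j\in A_{t+1}\triangle S$,}
\[
|h_{t,j}|\ge\max\{\eta\sqrt r,\ \eta|b_j|/2\}.
\]
For $t\ge1$ we have $\sigma_t^2=\lambda$. Thus $r_t=(1+o(1))r$ and $\sigma_t^2V_{jj}\le\lambda/\mu\le r/L$, uniformly over the starting values. If $j\in A_{t+1}\setminus S$, it follows that $|m_j(A_t)|\ge(1-\eta)\sqrt r$, so $|h_{t,j}|\ge\eta\sqrt r\ge\eta|b_j|$. If $j\in S\setminus A_{t+1}$, then
\[
|m_j(A_t)|\le(1+\eta)\sqrt r\le\frac{1+\eta}{1+2\eta}|b_j|.
\]
So $|h_{t,j}|\ge\eta|b_j|/(1+2\eta)$, which implies the claim.
\end{itemize}

Combining (R2) and (R3) gives, for $t\ge1$,
\[
\|\h_{t+1}\|\le\frac\eta4\|\bo_{A_{t+1}\triangle S}\|\le\frac12\|\h_t\|.
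\]
Let $B=\sqrt p+\|\bb^*\|/\sqrt r$. By (R1) and (R2), $\|\h_1\|\le\eta\sqrt rB/2$, so $\|\h_t\|\le2^{-t}\eta\sqrt rB$. For $t>\log_2B$ this is less than $\eta\sqrt r$, and (R3) forces $A_{t+1}=S$.

Finally, suppose that $A_t=A_{t+1}$ for some $t\ge1$. Then $\h_t=\h_{t+1}$, so $\h_t=\mathbf0$, and (R3) gives $A_{t+1}=S$. The stopping rule can therefore be met only at $S$. \qed

\section*{Appendix B: Proof of Proposition \ref{prop:stuck}}

We begin with facts that are also used in Appendix C. Put
\[
\Sigma_A=I+\X D_A\X^T,\qquad \bu_A=\Sigma_A^{-1}\y,\qquad Q_A=\y^T\bu_A,\qquad \ell=\lambda_{\min}(\Sigma_\emptyset).
\]
The Woodbury and block inversion formulas give
\begin{gather}
m_j(A)=d_j(A)\,\x_j^T\bu_A,\qquad
\frac1{(\V_A)_{jj}}=\frac1{d_j(A)}+\x_j^T\big(\Sigma_A-d_j(A)\x_j\x_j^T\big)^{-1}\x_j,\label{id}\\
Q_A=\min_{\bb}\big\{\|\y-\X\bb\|^2+\bb^TD_A^{-1}\bb\big\},\label{Qmin}
\end{gather}
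with the minimum attained at $\m(A)$. In particular, $(\V_A)_{jj}\le v_0$ for $j\notin A$.

The matrix inverted in \eqref{id} dominates $\Sigma_\emptyset-v_0\x_j\x_j^T$. So if $j\in A$ and $v_0L\|\x_j\|^2=o(\ell)$, then
\begin{equation}\label{noexit}
\frac{v_0L}{(\V_A)_{jj}}\le Le^{-L}+\frac{v_0L\|\x_j\|^2}{\ell-v_0\|\x_j\|^2}\to0.
\end{equation}
By \eqref{up:A} and \eqref{rt}, such a variable cannot leave the model.

We also use the following bound \citep[Theorem II.13]{DS01}. With probability at least $1-2e^{-x^2/2}$, all singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ are within $\sqrt l+x$ of $\sqrt k$.

\medskip\noindent\emph{Part (a).} Let $\Pi$ be the projection onto the kernel of $\X$. At the full model, $\V\succeq v_1\Pi$. Each $\Pi_{jj}$ is distributed as $\chi^2_{p-n}/(\chi^2_{p-n}+\chi^2_n)$, with independent chi-square variables. Chi-square tail bounds and a union bound give $\min_j\Pi_{jj}\ge(p-n)/(4p)\ge\eps/8$ with probability tending to one. On the other hand, $r_t/\sigma_t^2=(1+o(1))v_1Le^{-L}=o(v_1)$. Every variable is therefore retained.

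\medskip\noindent\emph{Part (b).} With probability tending to one,
\[
\ell\ge1+v_0p/2,\qquad \max_j\|\x_j\|^2\le2n,\qquad \|\y\|^2\le2n(\sigma^2+\|\bb^*\|^2).
\]
Since $nL=o(p)$, \eqref{noexit} shows that no variable leaves any model. Since $\ell^2\ge2v_0p$, for $j\notin A$ we have
\[
m_j(A)^2\le v_0^2\|\x_j\|^2\|\y\|^2/\ell^2\le2v_0n^2(\sigma^2+\|\bb^*\|^2)/p=o(v_0).
\]
Thus $m_j(A)^2+(\V_A)_{jj}\le2v_0<r_t$, and no variable enters. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:high}}

The \emph{restricted run} starts from \eqref{start} and follows the algorithm, except that $A_{t+1}$ is intersected with $S$ before $\sigma^2_{t+1}$ and $\theta_{t+1}$ are computed. We show that it reaches $S$, and then that it coincides with the actual run. Until the last paragraph, $A_t$ and $\sigma_t^2$ refer to the restricted run, and we write $\bu_t=\bu_{A_t}$ and $Q_t=Q_{A_t}$.

Put $N=S^c$, $w=v_1-v_0$, $\eta=\eps^2/8$ and $\e^\perp=(I-P_S)\e$. By (C3), $\tau\to\infty$ and $s=o(n)$, so also $s=o(p)$. The bounds below hold for large $n$ on an event whose probability tends to one. All $o(1)$ terms are uniform in $j$, $t$ and $A\subseteq S$.

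\begin{itemize}
\item[(R1)] \emph{The fit at the true model.} Let
\[
\delta=\|\Sigma_\emptyset/c-I\|=v_0\|\X\X^T-pI\|/c.
\]
In case (F), $\delta\le v_0np\le1/n$. In case (G), the singular value bound and (C2) give $\|\X\X^T-pI\|=O(\sqrt{np})$. As $pv_0\le c$, we get $\delta=O(\sqrt{nv_0/c})=o(1)$. In both cases $\ell=(1+o(1))c$. By (C1), $1/w=o(n/c)$, so the spectrum of
\[
J=w^{-1}I+\X_S^T\Sigma_\emptyset^{-1}\X_S
\]
lies in $[(1-o(1))n\phi/c,\ 2n\Phi/c]$. Define
\[
\bo=J^{-1}\X_S^T\Sigma_\emptyset^{-1}\y
=\bb_S^*-w^{-1}J^{-1}\bb_S^*+J^{-1}\X_S^T\Sigma_\emptyset^{-1}\e.
\]
The middle term has norm $O(\sigma Rc/(nv_1))=o(\sigma/\sqrt n)$. Given $\X$, the last term is centered normal with covariance at most $\sigma^2J^{-1}/\ell\preceq(1+o(1))\sigma^2I/(n\phi)$. Since $\sqrt{2\log s}\le\tau\to\infty$, its coordinates are bounded in absolute value by $\sigma(\sqrt{2\log s}+o(\tau))/\sqrt{n\phi}$. Condition (C4) now yields
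\begin{equation}\label{bmin}
\min_{j\in S}b_j^2\ge\frac{(1+\eps)\sigma^2\tau^2}{\phi(n\phi-s\tau^2)}.
\end{equation}

As $\Sigma_S=\Sigma_\emptyset+w\X_S\X_S^T$, we also have
\[
Q_S=\min_{\bb\in\mathbb R^s}\big\{(\y-\X_S\bb)^T\Sigma_\emptyset^{-1}(\y-\X_S\bb)+\|\bb\|^2/w\big\}.
\]
This lies between $\|\e^\perp\|^2/(c(1+\delta))$ and $\|\e\|^2/(c(1-\delta))+\sigma^2R^2/w$. Both $\|\e\|^2$ and $\|\e^\perp\|^2$ equal $(1+o(1))n\sigma^2$. Hence, by (C1),
\begin{equation}\label{QS}
Q_S=(1+o(1))\frac{n\sigma^2}c,\qquad \nu\lambda=o(Q_S),\qquad
\frac{\|\y\|^2}{Q_S}=O(c(1+R^2))\le p^{O(1)}.
\end{equation}

\item[(R2)] \emph{The fit at an incomplete model.} Fix $A\subsetneq S$, and put
\[
M=S\setminus A,\qquad \q=\X_M^T\bu_A,\qquad \Delta_A=Q_A-Q_S,\qquad H=w^{-1}I+\X_M^T\Sigma_A^{-1}\X_M.
\]
The Woodbury formula gives $\Sigma_A^{-1}=\Sigma_\emptyset^{-1}-\Sigma_\emptyset^{-1}\X_A(J_{AA})^{-1}\X_A^T\Sigma_\emptyset^{-1}$. Thus $H$ is the Schur complement of $J_{AA}$ in $J$, and it obeys the same spectral bounds as $J$. Eliminating $\bo_A$ from $J\bo=\X_S^T\Sigma_\emptyset^{-1}\y$ gives $H\bo_M=\q$. A second use of the Woodbury formula gives, for $E\subseteq M$,
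\begin{equation}\label{gain}
Q_A-Q_{A\cup E}=\q_E^T(H_{EE})^{-1}\q_E\ge\frac{c\|\q_E\|^2}{2n\Phi}.
\end{equation}
Taking $E=M$ shows that $\Delta_A=\q^TH^{-1}\q=\bo_M^TH\bo_M$. Therefore
\begin{equation}\label{qbig}
\|\q\|^2\ge(1-o(1))\frac{n\phi}c\Delta_A,\qquad
\Delta_A\ge(1-o(1))\frac{n\phi}c|M|\min_{j\in S}b_j^2.
\end{equation}
The second inequality, with \eqref{bmin} and \eqref{QS}, gives
\[
|M|\tau^2Q_S\le(1+o(1))\frac{n\phi-s\tau^2}{1+\eps}\Delta_A.
\]
Add $|M|\tau^2\Delta_A\le s\tau^2\Delta_A$, and note that by (C3)
\[
s\tau^2+\frac{n\phi-s\tau^2}{1+\eps}\le n\phi\Big(1-\frac{\eps^2}{(1+\eps)^2}\Big)\le(1-2\eta)n\phi.
\]
We obtain
\begin{equation}\label{key}
|M|\tau^2Q_A\le(1-2\eta+o(1))\,n\phi\,\Delta_A.
\end{equation}
In particular, $Q_S/(n\Phi)\le\Delta_A\le\|\y\|^2$ for every $A\subsetneq S$.

\item[(R3)] \emph{The threshold.} For $j\in S$ we have $\|\x_j\|^2\le n\Phi$. So (C1) and \eqref{noexit} give $A_t\subseteq A_{t+1}$, and $Q_t$ is nonincreasing. The numerator of \eqref{up:sig} equals
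\[
\big\{\|\y-\X\m\|^2+\m^TD_{A_{t+1}}^{-1}\m\big\}+\sigma_t^2\tr\big(\V(\X^T\X+D_{A_{t+1}}^{-1})\big)+\nu\lambda.
\]
By \eqref{Qmin}, the term in braces lies in $[Q_{t+1},Q_t]$. The trace equals
\[
p-(1/v_0-1/v_1)\sum_{j\in A_{t+1}\setminus A_t}V_{jj}\in[p-s,p].
\]
Put $z_t=(n+\nu)\sigma_t^2$ and $\rho=p/(n+p+\nu)$, which is bounded away from $1$. Then
\begin{equation}\label{z}
z_{t+1}\le\rho z_t+(1-\rho)(Q_t+\nu\lambda),\qquad
z_t\ge\frac{n+\nu}{n+\nu+s}Q_t=(1-o(1))Q_t.
\end{equation}
The lower bound follows by induction from $z_0=\|\y\|^2\ge Q_0$, because
\[
(n+p+\nu)\sigma_{t+1}^2\ge Q_{t+1}+\frac{(p-s)Q_t}{n+\nu+s}\ge\frac{n+p+\nu}{n+\nu+s}Q_{t+1}.
\]
For $j\notin A_t$ we have $m_j=v_0\x_j^T\bu_t$ and $0<V_{jj}\le v_0$. By \eqref{rt}, the test in \eqref{up:A} for such a $j$ takes the form
\begin{equation}\label{entry}
(\x_j^T\bu_t)^2>(1+o(1))\,\tau^2z_t/c.
\end{equation}

\item[(R4)] \emph{The restricted run reaches $S$ in $O(\log p)$ steps.} Call a step with $A_t\ne S$ \emph{active} if $z_t\le(1+\eta)Q_t$. At an active step apply (R2) with $A=A_t$ and $E=A_{t+1}\setminus A_t$. The variables in $M\setminus E$ fail \eqref{entry}, so by \eqref{qbig} and \eqref{key},
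\begin{align*}
\|\q_E\|^2&\ge\|\q\|^2-(1+o(1))(1+\eta)|M|\tau^2Q_t/c\\
&\ge\big[1-(1+\eta)(1-2\eta)-o(1)\big]\frac{n\phi}c\Delta_{A_t}
\ge\eta\frac{n\phi}c\Delta_{A_t}.
\end{align*}
Now \eqref{gain} gives $\Delta_{A_{t+1}}\le(1-\eta\phi/(2\Phi))\Delta_{A_t}$. The sequence $\Delta_{A_t}$ never increases. By \eqref{QS} and the last line of (R2), there are $O(\log p)$ active steps. At each of them $z_{t+1}\le2z_t$, by \eqref{QS} and \eqref{z}.

At any other step with $A_t\ne S$,
\[
Q_t+\nu\lambda\le(1+\eta/2)Q_t<\frac{1+\eta/2}{1+\eta}z_t.
\]
So \eqref{z} gives $z_{t+1}\le(1-\eta')z_t$ for a constant $\eta'>0$. Since $z_t\ge Q_S/2$ and $z_0/Q_S\le p^{O(1)}$, these steps also number $O(\log p)$. Once the run reaches $S$ it stays there, by (R3).

Suppose in addition that $pc(1+R^2)=o(\nu)$. By \eqref{z}, $z_t\le\|\y\|^2+\nu\lambda$ for all $t$. Hence $\rho z_t=o(Q_S)$ and $z_{t+1}\le(1+o(1))Q_t$. If $A_{t+1}=A_t\ne S$, then step $t+1$ is active, and $A_{t+2}\ne A_{t+1}$. Three consecutive models can thus agree only at $S$.

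\item[(R5)] \emph{For all $t$,}
\begin{equation}\label{null}
\max_{j\in N}(\x_j^T\bu_t)^2\le(1+o(1))(2\log p+\Xi)\|\bu_t\|^2.
\end{equation}
Let $P$ be the projection onto the span of $\e$ and the columns of $\X_S$. The vector $\Sigma_\emptyset\bu_t=\y-w\X_{A_t}\X_{A_t}^T\bu_t$ lies in this span. Therefore
\[
\|(I-P)\bu_t\|=\|(I-P)(I-\Sigma_\emptyset/c)\bu_t\|\le\delta\|\bu_t\|.
\]

In case (F), it follows that $|\x_j^T\bu_t|\le(\|P\x_j\|+n^{-1/2})\|\bu_t\|$. Moreover,
\[
\|P\x_j\|^2=\|P_S\x_j\|^2+(\x_j^T\e^\perp)^2/\|\e^\perp\|^2.
\]
Each $\x_j^T\e^\perp$ is centered normal with variance at most $n\sigma^2$. A union bound shows that the last term is at most $(2+o(1))\log p$ for all $j$, which proves \eqref{null}.

In case (G), $P$ has rank $s+1$ and is independent of $\X_N$. The singular value bound gives $\|\X_N^TP\|\le(1+o(1))\sqrt p$ and $\|\X_N\|=O(\sqrt p)$. Hence
\begin{equation}\label{length}
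\|\X_N^T\bu_t\|\le(1+o(1))\sqrt p\,\|\bu_t\|\quad\text{for all }t.
\end{equation}
It remains to control the direction of $\X_N^T\bu_t$. On the whole sample space, the restricted run depends on $\X_N$ only through $\X_N\X_N^T$. Indeed, this is true of $\Sigma_A$ for $A\subseteq S$, and so of $\bu_A$ and $Q_A$. By \eqref{id} it is true of $m_j$ and $V_{jj}$ for $j\in S$. It is also true of the numerator of \eqref{up:sig}, which equals
\[
Q_t+p\sigma_t^2+\nu\lambda+\sum_{j\in S}\Big(\frac1{d_j(A_{t+1})}-\frac1{d_j(A_t)}\Big)(m_j^2+\sigma_t^2V_{jj}).
\]
Replacing $\X_N$ by $\X_NO$, for an orthogonal matrix $O$, thus leaves $\bu_t$ unchanged. It also preserves the joint law of $(\X_N,\e)$. So, for each fixed $t$, the vector $\X_N^T\bu_t$ is spherically symmetric in $\mathbb R^{p-s}$.

A uniform unit vector $\boldsymbol\xi$ in $\mathbb R^d$ satisfies $\PP(|\xi_1|>x)\le2e^{-dx^2/2}$ \citep[Lemma 2.2]{B97}. Consequently,
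\[
\PP\Big(\max_{j\in N}(\x_j^T\bu_t)^2>\frac{2\log p+6\log\log p}{p-s}\|\X_N^T\bu_t\|^2\Big)\le\frac2{(\log p)^3}.
\]
A union bound and \eqref{length} prove \eqref{null} for all $t\le(\log p)^2$. By (R4), the run has reached $S$ by then, and $\bu_t$ no longer changes. So \eqref{null} holds for all $t$.
\end{itemize}

To finish, note that $Q_t=\bu_t^T\Sigma_{A_t}\bu_t\ge\ell\|\bu_t\|^2$. By \eqref{z}, this gives $\|\bu_t\|^2\le(1+o(1))z_t/c$. Then \eqref{null} and (C3) yield
\[
\max_{j\in N}(\x_j^T\bu_t)^2\le\frac{1+o(1)}{1+\eps}\cdot\frac{\tau^2z_t}c\quad\text{for all }t.
\]
No irrelevant variable ever passes \eqref{entry}, so intersecting with $S$ has no effect. By induction on $t$, the actual run equals the restricted run, and (R3) and (R4) give the theorem. \qed

\end{document}
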